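# Which jobs are early? Random instances of the single machine weighted mean squared deviation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The published dominance properties for minimizing $\sum_j w_j(C_j-d)^2$ on one machine compare jobs on the same side of the due date $d$. This paper asks which side each job takes. We study the random instances used to benchmark the problem: $n$ processing times uniform on $\{1,\dots,K\}$, and independent log-normal ratios $w_j/p_j$ of fixed positive variance. Suppose that $K\ge\sqrt n$ and $d\ge\sum_jp_j/2$. With high probability, every optimal schedule makes the jobs longer than $K/\sqrt2$ early and the others tardy, with $(c+o(1))n^{3/4}$ exceptions for an explicit constant $c$. A version of this law holds for every due date. We also give an exact algorithm for integer starting times. On these instances, for any $K$, it needs $n^{1+o(1)}(1+\min\{d,\sum_jp_j\})$ arithmetic operations with high probability.

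*Keywords:* Scheduling; Single machine; Common due date; Probabilistic analysis; Dominance properties

## 1. Introduction

In the weighted mean squared deviation problem (WMSDP), one machine processes $n$ jobs without preemption, starting no earlier than time 0. Job $j$ has a positive integer processing time, or length, $p_j$ and a weight $w_j>0$. Given an integer due date $d\ge0$, the goal is to minimize $F=\sum_jw_j(C_j-d)^2$, where $C_j$ is the completion time of $j$. We call $j$ *early* if $C_j\le d$ and *tardy* otherwise. We write $\rho_j=w_j/p_j$ and $P=\sum_jp_j$.

Pereira and Vásquez (2017) introduced the problem and solved it by branch-and-cut. Their dominance properties order two jobs once both are known to be early, or both tardy. The choice of side is left to the linear relaxation and to branching, and they report that the relaxation tends to leave this choice fractional for some jobs. It is therefore natural to ask whether the side of a job can be read from the data.

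We answer this question for their test instances, which follow Höhn and Jacobs (2012). In a *random instance*, the $p_j$ are uniform on $\{1,\dots,K\}$, the ratios are $\rho_j=2^{\sigma Z_j}$ with $Z_j$ standard normal, and all these variables are independent. The parameter $\sigma>0$ is fixed, and $K$ may depend on $n$. We put $\tau=\sigma\ln2$ and denote the standard normal density and distribution function by $\varphi$ and $\Phi$. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$.

**Contributions of this work.** Number the jobs by non-increasing ratio, and let $k_0$ be the largest $k\in\{0,\dots,n\}$ with $p_1+\dots+p_k\le2d$. Consider the following rule.

> *Threshold rule.* Job $k$ is early if and only if $k\le k_0$ and $p_k>K/\sqrt2$.

For random instances with $K\ge\sqrt n$, we prove that w.h.p. every optimal schedule violates this rule on

$$
\left[\frac{(4\pi)^{1/8}}{3\sqrt\pi}\;\tau^{1/4}\;\Phi\!\left(\frac{\sqrt3}{2}\,\Phi^{-1}\!\left(\frac{k_0}{n}\right)\right)+o(1)\right]n^{3/4}\tag{1}
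$$

jobs (Theorem 2). We also identify almost all the exceptions through an explicit moving average of the data. When $d\ge P/2$, the factor involving $\Phi$ equals 1 and the rule does not involve the weights. The fraction of early jobs then tends to $1-1/\sqrt2\approx0.293$. All the parameter choices of Pereira and Vásquez satisfy $K\ge\sqrt n$.

The proof starts from a dominance inequality that applies across the due date. The same inequality gives an exact dynamic program for integer starting times, which is the setting of their time-indexed formulation. The program is correct on every instance. On random instances it needs $n^{1+o(1)}(1+\min\{d,P\})$ operations w.h.p. (Theorem 1).

**Related work.** For equal weights, sequences of minimum variance are V-shaped (Eilon & Chowdhury, 1977), and the common due date problem can be solved in time $O(nd)$ (Srirangacharyulu & Srinivasan, 2013). The variance problem with agreeable weights, where shorter jobs are heavier, admits pseudo-polynomial algorithms and approximation schemes (Cai, 1995; Cheng & Kubiak, 2005; Woeginger, 1999). The weights of a random instance are w.h.p. not agreeable.

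For general weights, the published exact methods that we know rely on mathematical programming and have no pseudo-polynomial guarantee (Nasini & Nessah, 2025; Pereira & Vásquez, 2017). On random instances, Theorem 1 matches the equal-weight bound up to a factor $n^{o(1)}$. The closest probabilistic work that we know is the analysis by Ng, Cai, and Cheng (1999) of an asymptotically optimal sequence for the unweighted variance problem.

Several of our tools come from earlier work. Moving a job across a block is a basic step in the dominance proofs of Bansal, Dürr, Thang, and Vásquez (2016). The subsets in our dynamic program are those used by Balas (1999) for the traveling salesman problem. The cost of a V-shaped schedule is written as a quadratic function of binary variables in Cheng and Kubiak (2005), and Property 6 is a form of that representation. Our moving average is a first-order smoother of the kind introduced by Whittaker (1923).

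**Outline of the paper.** Section 2 gives properties valid for all instances. Section 3 presents the algorithm, Section 4 proves the threshold law, and Section 5 concludes.

## 2. Dominance and structural properties

Assume that $p_j\le K$ for all $j$. Except in the statements of the two theorems and in the dynamic program, we divide all times and weights by $K$. Thus $p_j\le1$, and the ratios are unchanged. Jobs are numbered so that $\rho_1\ge\dots\ge\rho_n$. Put

$$
P_k=\sum_{j\le k}p_j,\qquad W_k=\sum_{j\le k}w_j,\qquad D_j=|C_j-d|.
$$

The results of this section hold both for real starting times and for starting times that are integer in the original units.

An optimal schedule has no idle time between jobs (Pereira & Vásquez, 2017, Property 1), starts no later than $d$, and ends no earlier than $d$. Otherwise, some job could be shifted towards $d$. Hence the early and tardy parts meet at a time in $[d-1,d]$. If $\lambda_j$ is the total length of the jobs on the side of $j$ that are nearer to $d$, then

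$$
\lambda_j+p_j-1\le D_j\le\lambda_j+1.\tag{2}
$$

In particular, a set of jobs on one side with total length $v>0$ contains a job with $D_j\ge v-1$.

### 2.1. Dominance properties

Fix an optimal schedule. For two jobs $i,j$, let $\bar\rho_{ij}$ be the total weight of the jobs between them divided by their total length. If $i$ and $j$ are adjacent, put $\bar\rho_{ij}=\max\{\rho_i,\rho_j\}$.

**Property 1.** *If $j$ completes at $d+a$ and $i$ starts at $d+b$, with $a\le b$, then*

$$
(\rho_i-\rho_j)(a+b)\le2\bar\rho_{ij}.
$$

**Proof.** If $a=b$, exchanging the two jobs changes the cost by

$$
p_ip_j\big[2a(\rho_j-\rho_i)+\rho_jp_i+\rho_ip_j-2w_i\big].\tag{3}
$$

This is non-negative, which gives the claim.

If $a<b$, let $W$ and $G$ be the sums of $w_k$ and of $w_k(C_k-d)$ over the jobs between $j$ and $i$. Moving $j$ just after these jobs, or $i$ just before them, cannot reduce the cost. Therefore

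$$
w_j(b^2-a^2)-2p_jG+p_j^2W\ge0,\qquad -w_i(b-a)(a+b+2p_i)+2p_iG+p_i^2W\ge0.
$$

Divide the inequalities by $p_j(b-a)$ and $p_i(b-a)$, respectively, and add them. The result is $(\rho_i-\rho_j)(a+b)\le(p_i+p_j)\bar\rho_{ij}-2w_i$. □

**Property 2.**

*(a) If $i$ and $j$ are on the same side and $D_i>D_j\ge1$, then $\rho_j\ge\rho_i(1-1/D_j)$.*

*(b) Suppose that $\rho_i>\rho_j$ and $g=D_i-D_j-1>0$, with $i$ and $j$ on any sides. Then the jobs between them have total length at least $g$, and $(\rho_i-\rho_j)g\le2\bar\rho_{ij}$.*

**Proof.** Let the jobs between $i$ and $j$ occupy $[d+a,d+b]$.

For (a), we may assume that $\rho_i>\rho_j$ and that $i$ has the largest ratio among the jobs beyond $j$ on that side. Then $\bar\rho_{ij}\le\rho_i$. On the tardy side, $j$ precedes $i$ and $a+b\ge2D_j$. On the early side, $i$ precedes $j$ and $a+b\le-2D_j$. In both cases Property 1 gives $(\rho_i-\rho_j)D_j\le\rho_i$.

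For (b), suppose first that $i$ is tardy. Then $j$ precedes $i$, $|a|=D_j$ and $b\ge D_i-1$, so $b-a\ge g$ and $a+b\ge g$. If $i$ is early, then $i$ precedes $j$, $a=-D_i$ and $|b|\le D_j+1$, so $b-a\ge g$ and $a+b\le-g$. Property 1 applies in both cases. □

**Property 3.** *If $k<j$ and $(\rho_k-\rho_j)P_k^2>32W_k$, then $D_j\ge P_k/4-2$.*

**Proof.** By (2), some $i\le k$ has $D_i\ge P_k/2-1$. If the claim fails, Property 2(b) applies with $g>P_k/4$. A set of jobs of length at most $P_k$ has weight at most $W_k$, and a longer set has weight per unit length at most $W_k/P_k$. Hence $\bar\rho_{ij}\le4W_k/P_k$. This gives $(\rho_k-\rho_j)P_k/4\le8W_k/P_k$, a contradiction. □

Let $\delta_j$ be the maximum of 1 and the values $P_k/4-2$, taken over the powers of two $k<j$ that satisfy the hypothesis of Property 3. The *width* of the instance is the least integer $m\ge1$ such that

$$
\rho_j<\rho_{j-m}(1-1/\delta_j)\qquad\text{for all } m<j\le n.
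$$

It is at most $n$, does not depend on $d$, and can be computed by binary search in $O(n\log n)$ operations.

**Property 4.** *If $i\le j-m$ and the two jobs are on the same side, then $D_i<D_j$.*

**Proof.** The definition of $m$ forces $\delta_j>1$, so $D_j\ge\delta_j$ by Property 3. Thus $\rho_j<\rho_i(1-1/D_j)$, and Property 2(a) gives the claim. □

### 2.2. Structural properties

A *V-shaped schedule* with signs $s_1,\dots,s_n\in\{-1,+1\}$ is built outwards from a time point by adding the jobs in index order. Job $k$ is added at the right end if $s_k=+1$ and at the left end if $s_k=-1$.

**Property 5.** *Sorting each side of an optimal schedule by index gives a V-shaped schedule with the same starting time. Its positive signs are those of the originally tardy jobs, and its cost exceeds the optimum by at most $4\rho_1nm$.*

**Proof.** By Property 4, the sorting takes at most $nm$ adjacent exchanges. In the notation of (3), an exchange on the tardy side has $a\ge-1$ and $\rho_i\ge\rho_j$. An exchange on the early side has $a\le0$ and $\rho_j\ge\rho_i$. Each therefore costs at most $4\rho_1$. □

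Put $\theta=1/\sqrt2$. In a V-shaped schedule, let $\Delta_k$ be the center of the interval occupied by jobs $1,\dots,k$, measured from $d-\theta/2$. The initial point is $\Delta_0$, and $\Delta_k-\Delta_{k-1}=s_kp_k/2$. With $\rho_{n+1}=0$, define

$$
\mu_k=(\rho_k-\rho_{k+1})P_k\ge0,\qquad\gamma_k=\rho_kP_k.
$$

Note that $\sum_k\mu_k=W_n$.

**Property 6.** *The cost of a V-shaped schedule is $F_0+H_n$, where $F_0$ does not depend on the schedule and*

$$
H_l=\sum_{k=1}^l\Big[\mu_k\Delta_k^2+\tfrac12\gamma_k(p_k-\theta)p_ks_k+w_k(p_k-\theta)\Delta_{k-1}\Big].\tag{4}
$$

**Proof.** Measure time from $d-\theta/2$. Job $k$ occupies an interval $I_k$ with midpoint $M_k=\Delta_{k-1}+s_kP_k/2$, and $C_k-d=M_k+(p_k-\theta)/2$. Up to a constant, its cost is

$$
\rho_k\int_{I_k}t^2\,dt+w_k(p_k-\theta)M_k.
$$

Summation by parts gives

$$
\sum_k\rho_k\int_{I_k}t^2\,dt=\sum_k(\rho_k-\rho_{k+1})\big(P_k\Delta_k^2+P_k^3/12\big).
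$$

Substituting the expression for $M_k$ yields (4). □

Formula (4) suggests the threshold rule. The first term favors equal loads on the two sides. The second favors sending jobs longer than $\theta$ to the left. For uniform lengths, these preferences agree on average because $\int_0^\theta p\,dp=\int_\theta^1p\,dp$.

## 3. Resolution by dynamic programming

We first show that log-normal ratios give a small width.

**Lemma 1.** *Fix $c>0$ and any lengths in $(0,1]$ with sum at least $cn$. Draw the ratios as in a random instance. Then w.h.p. $m\le m_0:=\lceil3\ln n/\ln\ln n\rceil$.*

**Proof.** After renumbering, $\rho_k=e^{\tau Z_k}$ with $Z_1>\dots>Z_n$. Put $Q=1-\Phi$. By the representation of exponential order statistics (Rényi, 1953), the variables

$$
e_k=k\ln\big(Q(Z_{k+1})/Q(Z_k)\big),\qquad 1\le k<n,
$$

are independent exponentials of mean 1. W.h.p. all $|Z_k|\le\sqrt{2\ln n}$. On this range, $\varphi/Q\le\Lambda:=2\sqrt{\ln n}$ for large $n$. Hence

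$$
Z_i-Z_j\ge\frac{e_i+\dots+e_{j-1}}{\Lambda j}\qquad(i<j).\tag{5}
$$

A sum of $m_0$ of the $e_k$ is at most $x$ with probability at most $x^{m_0}/m_0!$. For $x=(\ln n)^{0.6}$, this is $n^{-1.2+o(1)}$. Thus w.h.p.

$$
Z_{j-m_0}-Z_j\ge\frac{(\ln n)^{0.1}}{2j}\qquad\text{for all }j>m_0.\tag{6}
$$

For a power of two $k\in[m_0/8,n/4]$ and a large constant $C=C(\sigma)$, consider the events

$$
P_k\ge ck/2,\qquad e_k+\dots+e_{2k-1}\ge k/2,\qquad \rho_1+\dots+\rho_k\le Ck\rho_{k+1}.
$$

Each fails with probability $O(1/k)$ by Chebyshev's inequality. For the first, $p_1,\dots,p_k$ is a uniform sample without replacement. For the third, $Z_{k+1}\ge0$ except with exponentially small probability. Given $Z_{k+1}=z\ge0$, the $k$ excesses over $z$, taken in random order, are independent with tail $Q(z+u)/Q(z)\le e^{-u^2/2}$. The corresponding quotients $\rho_i/\rho_{k+1}$ therefore have bounded second moments. Summing over the powers of two, all these events hold w.h.p.

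Given $j>m_0$, choose a power of two $k\in(j/8,j/4]$. By (5), $Z_k-Z_j\ge Z_k-Z_{2k}\ge1/(4\Lambda)$. Consequently,

$$
(\rho_k-\rho_j)P_k^2=\Omega(\rho_kk^2/\Lambda),\qquad W_k\le Ck\rho_k.
$$

Since $k/\Lambda\to\infty$, the hypothesis of Property 3 holds, and $\delta_j=\Omega(j)$. Now (6) gives $\rho_j<\rho_{j-m_0}(1-1/\delta_j)$ for large $n$. □

**Theorem 1.** *For any instance of width $m$, an optimal schedule with integer starting times can be found in*

$$
O\big(n\log n+m2^mn(1+\min\{d,P\})\big)
$$

*arithmetic operations. For random instances with fixed $\sigma>0$ and any $K$, this is w.h.p. at most $n^{1+o(1)}(1+\min\{d,P\})$, simultaneously for all $d$. The same holds if only the ratios are random and the lengths are arbitrary with $P=\Omega(n\max_jp_j)$.*

**Proof.** Call a job set $S$ *admissible* if $j\in S$ and $1\le i\le j-m$ imply $i\in S$. A proper admissible set is determined by its first missing job $i$ and a subset of $\{i+1,\dots,i+m-1\}$. There are thus $O(n2^m)$ admissible sets, each with at most $m$ admissible one-job extensions.

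Use states $(S,t)$, where $S$ is admissible and $t$ is an integer in $[\max\{0,d-P\},d]$. A state represents $S$ processed without idle time from $t$ onwards. The states $(\emptyset,t)$ have cost zero. From $(S,t)$, job $j$ can be added in two ways, provided that the result is a state:

- at the front, giving $(S\cup\{j\},t-p_j)$ at cost $w_j(t-d)^2$;
- at the end, giving $(S\cup\{j\},t)$ at cost $w_j(t+\sum_{i\in S}p_i+p_j-d)^2$.

Every path to a state containing all jobs describes a feasible schedule.

Conversely, grow an optimal schedule outwards from the point where its early and tardy parts meet. At each step, compare the next jobs on the sides that are not exhausted, and add the one with the smaller index, say $j$. Any remaining job $i\le j-m$ would lie beyond a job of index at least $j$ on its own side, contrary to Property 4. So all intermediate sets are admissible, and a shortest path gives an optimal schedule.

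Lemma 1 gives $m2^m=n^{o(1)}$ w.h.p. It applies to random instances because they satisfy $P\ge nK/3$ w.h.p. □

## 4. Early and tardy jobs in random instances

**Theorem 2.** *Consider random instances with fixed $\sigma>0$ and $K\ge\sqrt n$, with either real or integer starting times. W.h.p., for every due date and every optimal schedule, the number of jobs that violate the threshold rule is given by (1). The $o(1)$ term is uniform over due dates and schedules.*

Random fluctuations in the lengths unbalance the two sides, so the threshold has to move slightly with the job index. We construct a moving threshold $\theta+\eta_k$ and show that optimal schedules follow it on all but $n^{0.745+o(1)}$ of the first $k_0$ jobs. We then count the jobs whose lengths lie between $\theta$ and $\theta+\eta_k$.

Throughout, $x\lesssim y$ and $x=\tilde O(y)$ mean $|x|\le n^{o(1)}y$, with a factor depending only on $n$ and $\sigma$. All estimates hold on one event of probability $1-o(1)$ that does not depend on $d$.

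### 4.1. Preliminary estimates

The bound on $|Z_k|$ and repeated use of (6) give

$$
\rho_1\lesssim1,\qquad 1/\rho_n\lesssim1,\qquad \frac{j-i}{j}\lesssim\rho_i-\rho_j\quad\text{if }j-i\ge m_0.\tag{7}
$$

In particular, $\gamma_k\lesssim n$ and $\sum_k\mu_k\lesssim n$.

The renumbered lengths are still independent and uniform, and they are independent of the ratios. Since $1/K\le n^{-1/2}$, Hoeffding's inequality gives, for all $i<j$,

$$
P_j-P_i=(j-i)/2+\tilde O\big(\sqrt{j-i}\big).\tag{8}
$$

For every interval $B$ of at most $\sqrt n$ indices and every real interval $J\subseteq[0,1]$,

$$
\#\{k\in B:p_k\in J\}=|B||J|+\tilde O\big(1+\sqrt{|B||J|}\big).\tag{9}
$$

To see this, write $p_k=\lceil KV_k\rceil/K$ with $V_k$ uniform on $(0,1]$. The condition $p_k\in J$ confines $V_k$ to an interval of length $|J|+O(1/K)$, and $|B|/K\le1$. Bernstein's inequality and a union bound handle all intervals with endpoints in $\frac1n\mathbb Z$. The others follow by inclusion.

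Put $\xi_k=p_k/2$ if $p_k\le\theta$, and $\xi_k=-p_k/2$ otherwise. Then $\mathbb E\xi_k=O(1/K)$ and $\mathbb E\xi_k^2\to1/12$. Let $T_B(y)$ be the value of $\sum_{k\in B}s_kp_k/2$ when $s_k=+1$ exactly for $p_k\le\theta+y$. For $B$ as above and $|y|\le1/4$, Hoeffding's inequality and (9) give

$$
\begin{aligned}
T_B(0)&=\sum_{k\in B}\xi_k=\tilde O\big(\sqrt{|B|}\big),\\
T_B(y)&=T_B(0)+\theta|B|y+\tilde O\big(1+\sqrt{|B||y|}+|B|y^2\big).
\end{aligned}\tag{10}
$$

Fix an optimal schedule, and call the schedule obtained from Property 5 its *sorted version*. Its cost exceeds the optimum by $\tilde O(n)$.

**Lemma 2.** *The sorted version has $|\Delta_k|\lesssim\sqrt n$ for all $0\le k\le k_0$. Every early job of the optimal schedule has index at most $k_0+\tilde O(\sqrt n)$.*

**Proof.** Let $L$ and $R$ be the total lengths of the early and tardy jobs among $1,\dots,k$. Then $\Delta_k=\Delta_0+(R-L)/2$ and $|\Delta_0|\le1$. Put $u=\lfloor|R-L|/2\rfloor$ and $v=\min\{L,R\}$, and assume that $u\ge\sqrt n$. By (2), the side with the larger total contains a job $i\le k-u$ with $D_i\ge v+u-1$.

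The other side must contain a job of index greater than $k$. Otherwise, moving the outermost job on the side of $i$ to the opposite end would reduce its deviation to at most $v+1$. A move to the front is feasible, because in that case the schedule starts no earlier than $d-1-L\ge P_k/2-1-L\ge u-1$.

The nearest such job $j>k$ has $D_j\le v+1$. Property 2(b) gives $(\rho_i-\rho_j)(u-3)\le2\rho_1$. By (7), $u^2\lesssim n$.

For the second claim, suppose that $j\ge k_0+2u$ is early, where $u\ge\sqrt n$ is an integer. By (8), $P_{k_0+u}\ge2d+u/3$. The early jobs have total length at most $d$, so some tardy job $i\le k_0+u$ has $D_i\ge d+u/3-1$. Since $D_j\le d$, Property 2(b) and (7) again give $u^2\lesssim n$. □

### 4.2. A moving threshold

Call the indices $n^{0.97}<k\le n-n^{0.97}$ the *bulk*, and the two remaining ranges the *tails*. Partition the bulk into $O(n^{0.07})$ *segments* of length $\Theta(n^{0.93})$. Partition each segment into *blocks* of length $\Theta(n^{0.4})$, and each tail into blocks of length $\Theta(n^{0.485})$. These partitions are deterministic.

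On a segment with first index $k_1$, define $h$ and $\kappa>0$ by

$$
h=\frac{\tau}{n\,\varphi(\Phi^{-1}(k_1/n))},\qquad\cosh\kappa=1+\theta h.
$$

Since $\varphi(\Phi^{-1}(u))=\Omega(\min\{u,1-u\})$, we have $h=\Omega(1/n)$ and $h=O(n^{-0.97})$. Also $\kappa^2=(1+o(1))\sqrt2\,h$.

The number $h$ approximates the spacing of the logarithms of the ratios. For $i<j$ in the segment, where $j$ may also be the next index after it,

$$
\ln(\rho_i/\rho_j)=h\Big[j-i+\tilde O\big(\sqrt{j-i}+n^{-0.04}(j-i)\big)\Big].\tag{11}
$$

Indeed, the $U_k=1-\Phi(Z_k)$ are uniform order statistics. Their representation as normalized sums of exponentials gives $U_k=k/n+\tilde O(n^{-1/2})$ and $n(U_j-U_i)=j-i+\tilde O(\sqrt{j-i})$. On the bulk, the logarithmic derivative of $\varphi\circ\Phi^{-1}$ is $\tilde O(n^{0.03})$, so this function varies by a factor $1+\tilde O(n^{-0.04})$ over a segment. The mean value theorem applied to $\ln\rho_k=-\tau\Phi^{-1}(U_k)$ now gives (11). In particular, $\mu_k\lesssim n^{0.03}$ and $h\gamma_k\lesssim n^{0.03}$ in the bulk.

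For $k$ in the segment, define

$$
\eta_k=-\frac{h}{\sinh\kappa}\sum_{j=1}^ne^{-\kappa|k-j|}\xi_j,
$$

$$
\Delta_k^*=\frac1{1+e^\kappa}\Big(\sum_{j\le k}e^{-\kappa(k-j)}\xi_j-\sum_{j>k}e^{-\kappa(j-k-1)}\xi_j\Big).
$$

On the tails and at $k=0$, put $\eta_k=\Delta_k^*=0$. Comparing coefficients shows that, for consecutive indices in one segment,

$$
\eta_{k+1}-\eta_k=2h\Delta_k^*,\qquad\Delta_k^*-\Delta_{k-1}^*=\xi_k+\theta\eta_k.\tag{12}
$$

Hoeffding's inequality gives $|\eta_k|\lesssim\kappa^{1/2}$ and $|\Delta_k^*|\lesssim\kappa^{-1/2}$. Together with (12), this yields

$$
|\eta_k|\le n^{-0.24},\qquad|\Delta_k^*|\lesssim n^{1/4},\qquad|\eta_i-\eta_j|\lesssim n^{-0.32}\quad\text{for }i,j\text{ in one block}.\tag{13}
$$

Let $s_k^*=+1$ if $p_k\le\theta+\eta_k$, and $s_k^*=-1$ otherwise. We measure the distance of a V-shaped schedule from this rule by its *excess*

$$
\mathcal E_l=\sum_{k\le l}\mu_k(\Delta_k-\Delta_k^*)^2+\sum_{k\le l:\ s_k\ne s_k^*}\gamma_kp_k|p_k-\theta-\eta_k|.\tag{14}
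$$

The next lemma relates the excess to the cost.

**Lemma 3.** *There are numbers $c_l$, independent of the schedule, with the following property. If a V-shaped schedule has $|\Delta_k|\lesssim\sqrt n$ for $0\le k\le l$, then*

$$
\sum_{k=0}^l\Delta_k^2\lesssim\mathcal E_l+n^{3/2},\qquad|H_l-c_l-\mathcal E_l|\le\tfrac12\mathcal E_l+\tilde O(n^{1.49}).
$$

**Proof.** For $k\ge\sqrt n$, (7) and (8) give

$$
\sum_{i=k-m_0}^{k-1}\mu_i\ge P_{k-m_0}(\rho_{k-m_0}-\rho_k)\ge n^{-o(1)}.
$$

Average the inequalities $\Delta_k^2\le2\Delta_i^2+m_0^2$ over these $i$ with weights $\mu_i$, and sum over $k$. The indices $k<\sqrt n$ contribute $\tilde O(n^{3/2})$. Hence

$$
\sum_{k=0}^l\Delta_k^2\lesssim\sum_{k\le l}\mu_k\Delta_k^2+n^{3/2}\lesssim\mathcal E_l+n^{3/2},
$$

where the last step uses $\sum_k\mu_k(\Delta_k^*)^2\lesssim n^{3/2}$.

For the second claim, expand the squares in (14), and write $p_k-\theta=(p_k-\theta-\eta_k)+\eta_k$ in the middle term of (4). For a suitable $c_l$,

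$$
H_l-c_l-\mathcal E_l=\sum_{k\le l}\Big[2\mu_k\Delta_k^*\Delta_k+\gamma_k\eta_k(\Delta_k-\Delta_{k-1})+w_k(p_k-\theta)\Delta_{k-1}\Big].\tag{15}
$$

Put $Y=\sum_{k=0}^l|\Delta_k|$. The last term contributes $\tilde O(Y)$, and the first two vanish on the tails.

Sum the second term by parts on each segment, truncated at $l$. The boundary terms total $\tilde O(n^{0.07}\cdot n\cdot n^{-0.24}\cdot n^{1/2})=\tilde O(n^{1.33})$. By (12),

$$
\gamma_{k+1}\eta_{k+1}-\gamma_k\eta_k=2h\gamma_k\Delta_k^*+(w_{k+1}-\mu_k)\eta_{k+1}=2h\gamma_k\Delta_k^*+\tilde O(1).
$$

Thus (15) equals

$$
2\sum_{k\le l,\ k\text{ in the bulk}}(\mu_k-h\gamma_k)\Delta_k^*\Delta_k+\tilde O(Y+n^{1.33}).
$$

Cut each truncated segment into intervals $I$ of length $\lceil n^{0.1}\rceil$. The leftover indices contribute $\tilde O(n)$ in total. On one such interval, $\gamma_k$ varies by a factor $1+O(n^{-0.8})$, and $\mu_k=\gamma_k\ln(\rho_k/\rho_{k+1})(1+O(n^{-0.8}))$. Hence (11) gives

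$$
\Big|\sum_{k\in I}(\mu_k-h\gamma_k)\Big|\lesssim n^{0.09},\qquad\sum_{k\in I}|\mu_k-h\gamma_k|\lesssim n^{0.13}.
$$

Let $x=\min_{k\in I}|\Delta_k|$. Both $\Delta_k$ and $\Delta_k^*$ change by at most 1 per step, so their product varies over $I$ by $\tilde O(n^{0.1}(x+n^{1/4}))$. The contribution of $I$ is therefore

$$
\tilde O\big(n^{0.34}x+n^{0.23}(x+n^{1/4})\big)=\tilde O\Big(n^{0.24}\sum_{k\in I}|\Delta_k|+n^{0.48}\Big).
$$

Altogether, (15) is $\tilde O(n^{0.24}Y+n^{1.38})$. The first claim and the Cauchy–Schwarz inequality give $Y\lesssim\sqrt{n\mathcal E_l}+n^{5/4}$. So (15) is $\tilde O(n^{0.74}\sqrt{\mathcal E_l}+n^{1.49})$, and the inequality between the arithmetic and geometric means completes the proof. □

### 4.3. Comparison with an optimal schedule

**Lemma 4.** *For every $r\le k_0$ there is $l\le r$ such that the sorted version satisfies*

$$
r-l\lesssim|\Delta_r|+n^{0.49},\qquad\mathcal E_l\lesssim n|\Delta_r|+n^{1.49}.
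$$

**Proof.** We construct a competing V-shaped schedule, whose quantities carry a hat. Jobs $r+1,\dots,n$ stay in place, so $\hat\Delta_r=\Delta_r$. We choose $\hat s_r,\dots,\hat s_1$ in this order, with $\hat\Delta_{k-1}=\hat\Delta_k-\hat s_kp_k/2$. Any choice only rearranges the first $r$ jobs within their interval, and is therefore feasible.

*Returning to balance.* Take $\hat s_k=+1$ if $\hat\Delta_k\ge0$ and $\hat s_k=-1$ otherwise. Stop at the first index $l$ reached that ends a block and has $|\hat\Delta_l|\le1$, or at $l=0$. By (8), $r-l\lesssim|\Delta_r|+n^{0.49}$.

During this phase, $\hat\Delta$ approaches zero as fast as possible and then stays near it. Hence $|\hat\Delta_k|\le\max\{|\Delta_k|,1\}$. Using Lemma 2 and $\sum_k\mu_k\lesssim n$, the terms $l<k\le r$ of (4) increase in total by at most

$$
\tilde O\big(n+n(r-l)\big)=\tilde O\big(n|\Delta_r|+n^{1.49}\big).\tag{16}
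$$

*Following the threshold.* Treat the remaining blocks $B=\{a+1,\dots,b\}$ from last to first. We make $\hat\Delta_a$ lie within 1 of a target, which is 0 for a tail block and $\Delta_a^*$ for a bulk block. Let $A$ be $\hat\Delta_b$ minus the target.

Suppose that $y^-<y^+$ and $T_B(y^-)\le A\le T_B(y^+)$. Start with the signs given by the threshold $\theta+y^-$, and switch the jobs with lengths in $(\theta+y^-,\theta+y^+]$ one at a time. Each switch increases $\sum_{k\in B}\hat s_kp_k/2$ by at most 1, so at some point this sum is within 1 of $A$, as required.

Call a bulk block *irregular* if it is the lowest block of its segment or the first bulk block treated, and *regular* otherwise. There are $O(n^{0.07})$ irregular blocks. We use the following values of $y^\pm$, and verify the other two columns below.

| Block | $y^\pm$ | Bound on $\lvert\hat\Delta_k-\Delta_k^*\rvert$ | Total contribution to $\hat{\mathcal E}_l$ |
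|---|---|---|---|
| Tail | $\pm n^{-0.24}$ | $\tilde O(n^{0.245})$ | $\tilde O(n^{1.49})$ |
| Regular | $\eta_b\pm n^{-0.3}$ | $\tilde O(n^{0.2})$ | $\tilde O(n^{1.4})$ |
| Irregular | $\pm n^{-0.14}$ | $\tilde O(n^{0.26})$ | $\tilde O(n^{1.19})$ |

The inequalities $T_B(y^-)\le A\le T_B(y^+)$ follow from (10):

- In a tail block, $|A|\le1$ and $T_B(0)=\tilde O(n^{0.2425})$, whereas $|B|y^+=\Theta(n^{0.245})$.
- In an irregular block, $A$ and $T_B(0)$ are $\tilde O(n^{1/4})$, whereas $|B|y^+=\Theta(n^{0.26})$.
- In a regular block, $A=\Delta_b^*-\Delta_a^*+O(1)$. By (12) and (13), this equals $T_B(0)+\theta|B|\eta_b+\tilde O(n^{0.08})$. The error in (10) is also $\tilde O(n^{0.08})$, whereas $|B|n^{-0.3}=\Theta(n^{0.1})$.

For $k\in B$, put $B'=\{k+1,\dots,b\}$. The difference $\hat\Delta_b-\hat\Delta_k$ lies between $T_{B'}(y^-)$ and $T_{B'}(y^+)$. The third column now follows from (10), (12) and (13).

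For the first sum in (14), we use $\sum_k\mu_k\lesssim n$ on the tail and regular blocks. This gives $\tilde O(n^{1.49})$ and $\tilde O(n^{1.4})$. The irregular blocks contain $O(n^{0.47})$ indices, each with $\mu_k\lesssim n^{0.03}$, and contribute $\tilde O(n^{1.02})$.

For the second sum, put $v=y^+-y^-$. Every $\eta_k$ with $k\in B$ lies in $[y^-,y^+]$, so $\hat s_k\ne s_k^*$ requires $p_k-\theta\in[y^-,y^+]$. By (9), the block has $\tilde O(|B|v)$ such jobs, each contributing $\tilde O(nv)$. The three block types contain $O(n^{0.97})$, $O(n)$ and $O(n^{0.47})$ indices. Their totals are thus $\tilde O(n^{1.49})$, $\tilde O(n^{1.4})$ and $\tilde O(n^{1.19})$. This proves the last column, so $\hat{\mathcal E}_l\lesssim n^{1.49}$.

*Comparing costs.* The sorted version is within $\tilde O(n)$ of the optimum, and the terms $k>r$ of (4) are unchanged. By (16),

$$
H_l\le\hat H_l+\tilde O\big(n|\Delta_r|+n^{1.49}\big).
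$$

Lemma 3 applies to both schedules. It gives $\frac12\mathcal E_l\le\frac32\hat{\mathcal E}_l+\tilde O(n|\Delta_r|+n^{1.49})$, as required. □

**Lemma 5.** *The sorted version has $s_k=s_k^*$ for all but $\tilde O(n^{0.745})$ indices $k\le k_0$.*

**Proof.** We may assume that $k_0>3n^{0.7}$. Apply Lemma 4 with $r=k_0$. By Lemmas 2 and 3, we obtain $l_1\ge k_0-\tilde O(\sqrt n)$ with $\sum_{k\le l_1}\Delta_k^2\lesssim n^{3/2}$. Some $r\in[l_1-n^{0.7},l_1]$ therefore has $|\Delta_r|\lesssim n^{0.4}$. A second application of Lemma 4, with this $r$, gives $l\ge k_0-2n^{0.7}$ with $\mathcal E_l\lesssim n^{1.49}$.

It suffices to count the disagreements with $n^{0.7}\le k\le l$. For these indices, $k\lesssim\gamma_k$. Put $N=n^{0.745}$. By (14), at most $\tilde O(\mathcal E_l/N)=\tilde O(N)$ disagreements have $p_k|p_k-\theta-\eta_k|\ge N/k$.

One of the two factors in this product is at least $1/3$. In every other disagreement, $p_k$ is therefore within $3N/k$ of either 0 or $\theta+\eta_k$. Over a block, $k$ varies by a bounded factor and $\eta_k$ varies by less than $N/k$. Moreover, $|B|N/k\ge1$. By (9), the number of these jobs is $\tilde O(\sum_kN/k)=\tilde O(N)$. □

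### 4.4. Counting the exceptions

**Proof of Theorem 2.** Let $X$ be the number of jobs that violate the threshold rule. By Lemmas 2 and 5, $X$ differs by $\tilde O(n^{0.745})$ from the number of $k\le k_0$ with $p_k$ between $\theta$ and $\theta+\eta_k$.

The tails contribute nothing to this last count. By (9) and (13), a bulk block $B$, possibly truncated at $k_0$, contributes $\sum_{k\in B}|\eta_k|+\tilde O(n^{0.08})$. There are $O(n^{0.6})$ blocks, so

$$
X=\sum_{k\le k_0}|\eta_k|+\tilde O(n^{0.745}).\tag{17}
$$

The $\eta_k$ depend only on the independent renumbered lengths. Changing one length changes $\sum_{k\le l}|\eta_k|$ by $O(h/\kappa^2)=O(1)$ per segment, and hence by $O(n^{0.07})$ overall. By the bounded differences inequality (McDiarmid, 1989), w.h.p. this sum is within $\tilde O(n^{0.57})$ of its mean, simultaneously for all $l$.

In the bulk, $\eta_k$ has mean $O(n^{-1/2})=o(\sqrt\kappa)$ and variance

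$$
(1+o(1))\,\frac{h^2}{\kappa^2}\cdot\frac1\kappa\cdot\frac1{12}=(1+o(1))\frac\kappa{24}.
$$

It is a sum of independent terms of size $O(\kappa)=o(\sqrt\kappa)$. The central limit theorem therefore applies uniformly in $k$. The normalized variables have bounded second moments, so their absolute first moments also converge:

$$
\mathbb E|\eta_k|=(1+o(1))\sqrt{\frac\kappa{12\pi}}=\frac{1+o(1)}{\sqrt{12\pi}}\left(\frac{\sqrt2\,\tau}{n\,\varphi(\Phi^{-1}(k/n))}\right)^{1/4}.
$$

The function $\varphi(\Phi^{-1}(u))^{-1/4}$ is integrable on $(0,1)$. Substituting $u=\Phi(z)$ in the resulting Riemann sum, (17) gives, uniformly in $k_0$,

$$
\frac X{n^{3/4}}=\frac{(\sqrt2\,\tau)^{1/4}}{\sqrt{12\pi}}\int_{-\infty}^{\Phi^{-1}(k_0/n)}\varphi(z)^{3/4}\,dz+o(1).
$$

Finally, $\int_{-\infty}^x\varphi(z)^{3/4}\,dz=\frac2{\sqrt3}(2\pi)^{1/8}\Phi(\sqrt3x/2)$, which yields (1). □

**Corollary 1.** *Under the assumptions of Theorem 2, w.h.p. every sequence of minimum weighted completion time variance has the following property. The jobs completed by the weighted mean completion time are those longer than $K/\sqrt2$, in the original units, with $(c_0\tau^{1/4}+o(1))n^{3/4}$ exceptions. Here $c_0=(4\pi)^{1/8}/(3\sqrt\pi)\approx0.258$.*

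**Proof.** Take $d=P$ and shift the sequence so that its weighted mean completion time is $d$. The mean squared deviation of any schedule is at least its variance, so this schedule is optimal for the WMSDP with real starting times. Theorem 2 applies with $k_0=n$. □

## 5. Conclusions

On random instances with $K\ge\sqrt n$, the two attributes of a job play separate roles. Its ratio nearly fixes its position within a side. Its length decides the side, provided that the due date leaves room for it to be early. Both facts hold with high probability, and the second has the number of exceptions given by (1).

The results are asymptotic, and no computational experiment is reported. For orientation, the leading term of (1) is about 14 jobs when $n=300$, $\sigma=0.5$ and $d\ge P/2$. It increases with $\sigma$ and with $k_0$. Pereira and Vásquez (2017) observed longer running times for larger $\sigma$ and shorter ones for tight due dates. The directions agree, although we have not proved a connection.

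The threshold rule may be useful for initial solutions and branching priorities, but its exceptions prevent its use for fixing variables. The number of exceptions for fixed $K$, and the behavior of the problem when $\sigma\to0$ with $n$, are not covered by our analysis.

## References

Balas, E. (1999). New classes of efficiently solvable generalized traveling salesman problems. *Annals of Operations Research, 86*, 529–558.

Bansal, N., Dürr, C., Thang, N. K., & Vásquez, Ó. C. (2016). The local–global conjecture for scheduling with non-linear cost. *Journal of Scheduling*. arXiv:1304.6188.

Cai, X. (1995). Minimization of agreeably weighted variance in single machine systems. *European Journal of Operational Research, 85*(3), 576–592.

Cheng, J., & Kubiak, W. (2005). A half-product based approximation scheme for agreeably weighted completion time variance. *European Journal of Operational Research, 162*(1), 45–54.

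Eilon, S., & Chowdhury, I. G. (1977). Minimising waiting time variance in the single machine problem. *Management Science, 23*(6), 567–575.

Höhn, W., & Jacobs, T. (2012). An experimental and analytical study of order constraints for single machine scheduling with quadratic cost. In *Proceedings of ALENEX* (pp. 103–117). SIAM.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in combinatorics* (pp. 148–188). Cambridge University Press.

Nasini, S., & Nessah, R. (2025). The minimization of the weighted completion time variance in a single machine: A specialized cutting-plane approach. Preprint, Optimization Online.

Ng, C. T., Cai, X., & Cheng, T. C. E. (1999). Probabilistic analysis of an asymptotically optimal solution for the completion time variance problem. *Naval Research Logistics, 46*, 373–398.

Pereira, J., & Vásquez, Ó. C. (2017). The single machine weighted mean squared deviation problem. *European Journal of Operational Research, 261*, 515–529.

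Rényi, A. (1953). On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae, 4*, 191–231.

Srirangacharyulu, B., & Srinivasan, G. (2013). An exact algorithm to minimize mean squared deviation of job completion times about a common due date. *European Journal of Operational Research, 231*(3), 547–556.

Whittaker, E. T. (1923). On a new method of graduation. *Proceedings of the Edinburgh Mathematical Society, 41*, 63–75.

Woeginger, G. (1999). An approximation scheme for minimizing agreeably weighted variance on a single machine. *INFORMS Journal on Computing, 11*(2), 211–216.
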